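# Equiangular Tight Frames Are Optimal Under Random Erasures for Error and Capacity, but Not for High Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A frame of $N$ vectors in dimension $d$ serves as an analog code when only a random subset of its vectors survives. Its quality is a function of the spectrum of that subset, averaged over all subsets. Haikin, Gavish, Mixon and Zamir conjectured that equiangular tight frames (ETFs) are asymptotically superior to all other frames in this sense. We prove this conjecture for mean squared error and Shannon capacity, and more generally for every operator monotone decreasing loss. The proof treats surviving subsets as mini-batches and resembles an averaging argument from contrastive learning. We also characterize the optimal frames, which gives a necessary and sufficient condition for random subframes to obey the MANOVA law. In contrast, we construct unit-norm frames that beat ETFs in the largest eigenvalue and in every sufficiently high moment. Thus the erasure Welch bound, known for orders two, three and four, does not extend to all orders.

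## 1 Introduction

Frames add redundancy to signals in source coding, multiple access and distributed computation. In each application, only some of the frame vectors are available, because coefficients are erased, users are silent, or workers are late. The designer must choose the frame before learning which subset will remain.

The performance of a subset depends on its eigenvalues. Their harmonic mean controls least-squares error, and their geometric mean controls capacity at high signal-to-noise ratio. Haikin, Zamir and Gavish [2] observed that random subsets of ETFs have Wachter's MANOVA spectrum. The *ETF superiority conjecture*, developed in the monograph [4], asserts that no other sequence of frames performs better. The evidence consists of numerical experiments, a comparison with i.i.d. random frames, and an *erasure Welch bound* for the moments of orders two, three and four [3]. To our knowledge, the sharp bounds for error and capacity over all frames have remained open, as has the extension to all moments.

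**Main Contributions.** We answer both questions. Our mini-batch viewpoint follows Cho et al. [1], who showed that a simplex ETF minimizes the contrastive loss averaged over all $\binom NB$ mini-batches when $N\le d+1$. They apply Jensen's inequality, regroup the batches by the samples they contain, and finish with a Cauchy–Schwarz inequality between two families of embeddings. Our proof, a leave-one-out resolvent argument, has a similar shape. Its second family averages the regularized dual frames of all batches, and analogous steps give the MANOVA value exactly.

The errors in these steps identify the optimal frames. For the negative result, we lift the cross-polytope, the other extremal configuration in [1], into a slightly larger space.

**Theorem 1 (informal).** *No sequence of unit-norm frames has asymptotically smaller error or larger capacity under random erasures than the MANOVA law prescribes. At any positive noise level, a sequence attains these values if and only if it is nearly tight and almost all of its vectors are nearly orthogonal to all the others (Sec. 4).*

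**Theorem 2 (informal).** *For every aspect ratio $d/N\in(1/2,1)$, there are erasure rates at which some unit-norm frames have a smaller largest eigenvalue, and smaller moments of all high orders, than the MANOVA law (Sec. 5).*

## 2 Related Work

**Mini-batch losses.** The argument of [1] builds on the analysis of neural collapse by Lu and Steinerberger [7]. Koromilas et al. [8] extended its single-batch form to other contrastive losses. In those works, Jensen's inequality reduces a batch to pairwise inner products. That reduction is insufficient here: all unit-norm tight frames have the same mean squared inner product, but their errors differ.

**Frames under erasures.** Unit-norm tight frames are optimal for one erasure [9], and ETFs are optimal for two in the worst case [10]. The works [2, 3, 4] concern a constant fraction of erasures and are the closest to ours.

**Spectra of random subframes.** The MANOVA law is due to Wachter [11]. Related freeness theorems for Fourier and Hadamard matrices appear in [12, 13]. Convergence for ETFs was proved at redundancy two by Magsino, Mixon and Parshall [5], and at general aspect ratios in [4, 6]. These results give sufficient conditions for the law. Our condition requires no decay rate for the inner products, and it is also necessary.

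**Resolvent methods.** Removing one vector from a resolvent is a standard technique [14]. It is usually combined with concentration of the resulting quadratic form, which fails for general deterministic frames. Lemma 1 replaces concentration by a one-sided inequality.

## 3 Problem Setting

Let $U=[u_1,\dots,u_N]\in\mathbb C^{d\times N}$ with $d<N$; real frames are included. We call $U$ *unit-norm* if every $\|u_i\|=1$, and *tight* if $UU^*=(N/d)I$. An *ETF* is a unit-norm tight frame with
$$|u_i^*u_j|^2=\frac{N-d}{d(N-1)}\qquad(i\ne j).$$
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

For a batch $\mathcal B\subseteq[N]$, put $H_{\mathcal B}=\sum_{i\in\mathcal B}u_iu_i^*$. We consider two sampling models.

- **Independent erasures.** Here $H=\sum_i\xi_iu_iu_i^*$, with independent $\xi_i\sim\operatorname{Bernoulli}(p)$ and $0<p<1$.
- **Fixed size.** Here $\mathcal B$ is uniform among the $\binom NB$ batches of size $B$.

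In the second model, let $r=\min(B,d)$ and let $\rho_{\mathcal B}$ be the empirical law of the $r$ largest eigenvalues of $H_{\mathcal B}$. Define
$$\mathcal L_\psi(U_{\mathcal B})=\int\psi\,d\rho_{\mathcal B},\qquad 
\mathcal L^{\rm mini}_\psi(U)=\binom NB^{-1}\sum_{|\mathcal B|=B}\mathcal L_\psi(U_{\mathcal B}).$$

**Definition 1 (Admissible loss).** A function $\psi:[0,\infty)\to(-\infty,\infty]$ is *admissible* if
$$\psi(t)=a-bt+\int_{[0,\infty)}\Big(\frac1{z+t}-\frac1{z+1}\Big)\,d\eta(z),$$
where $a\in\mathbb R$, $b\ge0$, and $\eta$ is a positive measure with $\int(1+z)^{-2}d\eta<\infty$.

By Löwner's theorem, these are the operator monotone decreasing functions on $(0,\infty)$. They include the error loss $1/(z+t)$ and the Shannon loss $-\log(z+t)$ for every noise level $z\ge0$.

**Definition 2 (MANOVA law).** For $\gamma,p\in(0,1)$, let $t_\pm=\big(\sqrt{p(1-\gamma)/\gamma}\pm\sqrt{1-p}\big)^2$ and
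$$\mu_{\gamma,p}=\Big(1-\frac p\gamma\Big)_+\delta_0+\frac{(p+\gamma-1)_+}{\gamma}\delta_{1/\gamma}+\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t(1-\gamma t)}\mathbf 1_{[t_-,t_+]}(t)\,dt .$$
Let $\rho_{\gamma,p}$ be this law conditioned on $t>0$.

All limits are taken as $N\to\infty$ with $d/N\to\gamma\in(0,1)$ and $B/N\to p\in(0,1)$. In this notation, the superiority conjecture for a loss $\psi$ says that every sequence of unit-norm frames satisfies
$$\liminf\mathcal L_\psi^{\rm mini}(U)\ \ge\ \int\psi\,d\rho_{\gamma,p}.\tag{1}$$

## 4 Optimal Frames for Mini-Batch Spectral Losses

This section contains three main results, proved in Appendix B.1.

- Under independent erasures, the MANOVA value bounds every finite frame (Thm. 3).
- Inequality (1) holds for every admissible loss (Thm. 4).
- Two geometric conditions characterize the frames that attain it (Thm. 5).

### 4.1 Independent Erasures

Fix $z>0$, and define
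$$R=(zI+H)^{-1},\qquad X=\mathbb ER,\qquad v_i=\mathbb E[\xi_iRu_i].$$
The vectors $v_i$ form our second family. To bound them, set
$$R_i=(zI+H-\xi_iu_iu_i^*)^{-1},\qquad q_i=u_i^*R_iu_i,\qquad \sigma_i=\frac{q_i}{1+q_i}.$$

**Lemma 1 (Averaged dual vectors).** *Let $\varphi(\ell)=\ell(p-\ell)/(1-\ell)$. For every $i$,*
$$u_i^*v_i=\mathbb E[p\sigma_i],\qquad v_i^*X^{-1}v_i\le\mathbb E\,\varphi(p\sigma_i).$$

**Theorem 3 (Bound for every frame).** *If $\sum_i\|u_i\|^2=N$, then for all $p\in(0,1)$ and $z>0$,*
$$\frac1d\,\mathbb E\operatorname{tr}(zI+H)^{-1}\ \ge\ \int\frac{d\mu_{d/N,p}(t)}{z+t}$$
*and*
$$\frac1d\,\mathbb E\log\det(I+H/z)\ \le\ \int\log(1+t/z)\,d\mu_{d/N,p}(t).$$

*Proof Outline.* Since $\varphi$ is concave, Lemma 1 and Jensen's inequality bound $\sum_i\|X^{-1/2}v_i\|^2$ from above. Cauchy–Schwarz against the $u_i$ bounds it from below. The two bounds coincide exactly at the MANOVA value.

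The theorem has no finite-size error term. It assumes neither tightness nor equal norms, so it also covers unequal allocations of power.

### 4.2 All Batches of a Fixed Size

**Theorem 4 (Superiority for admissible losses).** *Let $\psi$ be admissible, and consider any sequence of unit-norm frames. For every real $c<\int\psi\,d\rho_{\gamma,p}$, the fraction of batches with $\mathcal L_\psi(U_{\mathcal B})\le c$ is $e^{-\Omega(N)}$. Moreover, (1) holds.*

*Proof Outline.* The normalized trace of the resolvent concentrates exponentially, while conditioning on the batch size costs a factor of at most $N+1$. Fatou's lemma passes from resolvents to admissible losses.

The *noise amplification* of least-squares decoding is the ratio of the arithmetic mean of $\rho_{\mathcal B}$ to its harmonic mean.

**Corollary 1.** *For every sequence of unit-norm frames, the lower limit of the average noise amplification is at least*
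$$\frac{\max(p,\gamma)\,\big(1-\min(p,\gamma)\big)}{|p-\gamma|},$$
*interpreted as $+\infty$ when $p=\gamma$.*

### 4.3 Frames That Attain the Bound

**Theorem 5 (Characterization).** *For a sequence of unit-norm frames, the following are equivalent.*

*(a) $\mathcal L^{\rm mini}_\psi(U)\to\int\psi\,d\rho_{\gamma,p}$ for one non-affine admissible $\psi$ with $\psi(0)<\infty$.*

*(b) Both of the following limits hold:*
$$\frac1N\Big\|UU^*-\frac NdI\Big\|_1\to0,\qquad \frac1N\sum_{i}\max_{j\ne i}|u_i^*u_j|\to0.$$

*(c) The average of $\rho_{\mathcal B}$ over all batches converges weakly to $\rho_{\gamma,p}$.*

*(d) $\mathcal L^{\rm mini}_\psi(U)\to\int\psi\,d\rho_{\gamma,p}$ for every admissible $\psi$ with $\psi(0)<\infty$.*

*Proof Outline.* Near-equality in Cauchy–Schwarz forces near-tightness. Near-equality in Jensen's inequality forces $\sigma_i$ to be nearly constant. A large inner product $u_i^*u_j$ would make $\sigma_i$ depend noticeably on $\xi_j$. Conversely, (b) implies asymptotic freeness through an entrywise fourth-moment estimate.

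ETFs satisfy (b), so they are asymptotically optimal at every positive noise level. The bound is also sharp on typical batches for losses that are infinite at zero.

**Proposition 1.** *If $p\ne\gamma$, there are real unit-norm frames for which $\mathcal L_\psi(U_{\mathcal B})\to\int\psi\,d\rho_{\gamma,p}$ in probability for every admissible $\psi$.*

## 5 Frames That Beat ETFs in High Moments

For $k=2,3,4$, the erasure Welch bound [3] implies that unit-norm frames satisfy
$$\liminf\frac1d\,\mathbb E\operatorname{tr}H^k\ \ge\ \int t^k\,d\mu_{\gamma,p}(t).\tag{2}$$
The following construction shows that (2) can fail for larger $k$.

**Definition 3 (Lifted cross-polytope).** Given unit vectors $a_1,\dots,a_n\in\mathbb R^m$ and $K>0$, the *lifted cross-polytope* consists of the $2n$ unit vectors
$$u_i^\pm=\frac{(a_i,\ \pm\sqrt K\,e_i)}{\sqrt{1+K}}\in\mathbb R^m\oplus\mathbb R^n.$$

**Theorem 6 (Failure at high orders).** *Suppose that*
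$$\tfrac12<\gamma<1,\qquad 1-\gamma\le p<1-\sqrt{2\gamma-1}.$$
*There are $\lambda<1/\gamma=\max\operatorname{supp}\mu_{\gamma,p}$ and a sequence of lifted cross-polytopes with $d/N\to\gamma$ such that, in either sampling model,*

*(i) $\mathbb P(\|H\|\le\lambda)\to1$;*

*(ii) for every sufficiently large integer $k$,*
$$\limsup\frac1d\,\mathbb E\operatorname{tr}H^k\le\lambda^k<\int t^k\,d\mu_{\gamma,p}(t).$$

The range of $p$ is nonempty because $2\gamma-1<\gamma^2$.

*Proof Outline.* Whenever one vector of a pair survives, restore its partner. This enlarges $H$ and makes it block diagonal. The pairs that were erased completely still reduce the first block in every direction. We can therefore move energy into that block and lower the norm of the second.

## 6 Examples

**Estimation error.** Take $\gamma=p=1/2$ and $z=1$. The following values of $\lim d^{-1}\mathbb E\operatorname{tr}(I+H)^{-1}$ come from the arcsine, binomial and Marchenko–Pastur laws, respectively.

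| Frame | Condition (b) | Limit |
|---|---|---|
| ETF | holds | $1/\sqrt3\approx0.577$ |
| Cross-polytope | second part fails | $7/12\approx0.583$ |
| Independent uniform unit vectors | first part fails | $(\sqrt5-1)/2\approx0.618$ |

**Largest eigenvalue.** Naimark complements of the ETFs built from Steiner triple systems [18] have $\gamma=2/3$. At $p=1/3$, their largest batch eigenvalue tends to $3/2$ in probability. In the proof of Theorem 6 we may take $K=2.991$, which gives $\lambda<1.499$. The construction thus beats an existing family of ETFs.

## 7 Conclusion

We determined the asymptotically optimal error and capacity of frames under random erasures, and characterized the frames that attain them. This confirms ETF superiority for those measures. The lifted cross-polytope shows that superiority fails for the largest eigenvalue and for high moments.

## Limitations

1. Although Theorem 3 holds at every size, attainment is asymptotic. We do not claim that an ETF is an exact minimizer for fixed $N$.
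2. We do not settle superiority for the smallest eigenvalue or the condition number.
3. Our counterexamples are not tight. We do not decide whether (2) holds at all orders for tight frames, or find the first order at which it fails in general.

## Organization of the Appendix

1. Appendix A records notation and the standard facts we use.
2. Appendix B.1 proves the results of Section 4, and Appendix B.2 proves Theorem 6.
3. Appendix B.3 proves two auxiliary lemmas.

## A Additional Definitions and Standard Facts

For a probability measure $\nu$ on $[0,\infty)$, write $s_\nu(z)=\int(z+t)^{-1}d\nu(t)$, and let $\bar\nu$ be its mean. For measures with bounded means, weak convergence is equivalent to convergence of $s_\nu(z)$ for every $z>0$.

**(F1) Free projections [15].** If $P,Q$ are free projections with traces $p,\gamma$, then $\tau((QPQ)^k)=\gamma^{k+1}\int t^k\,d\mu_{\gamma,p}$ for $k\ge1$. Their $S$-transforms are $(1+x)/(p+x)$ and $(1+x)/(\gamma+x)$. Multiplying these shows that $\ell_*=\gamma(1-zs_{\mu_{\gamma,p}}(z))$, which lies in $(0,\min(p,\gamma))$, satisfies
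$$\Theta(\ell_*)=\gamma z,\qquad \Theta(\ell):=\frac{\gamma-\ell}{\ell}\cdot\frac{p-\ell}{1-\ell}.\tag{3}$$
On this interval, $\Theta$ decreases strictly from $\infty$ to $0$. In particular, $\ell_*$ is continuous in $(\gamma,p,z)$.

**(F2) Functions of independent bits [16, Chs. 6 and 15].** Let $Z$ be a function of independent bits, and let $Z^{(k)}$ be its value after flipping bit $k$. If $Z$ is real and $|Z-Z^{(k)}|\le c$ always, for each of the $N$ bits, then
$$\mathbb P(|Z-\mathbb EZ|>\varepsilon)\le2e^{-2\varepsilon^2/(Nc^2)}.$$
For real or complex $Z$, and an absolute constant $C_0$,
$$\mathbb E|Z-\mathbb EZ|^4\le C_0\,\mathbb E\Big(\sum_k|Z-Z^{(k)}|^2\Big)^2.$$

**(F3) Gaussian matrices [17].** With probability at least $1-2e^{-t^2/2}$, all $\min(m,n)$ singular values of a real standard Gaussian $m\times n$ matrix lie between $|\sqrt n-\sqrt m|-t$ and $\sqrt n+\sqrt m+t$.

## B Proofs

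### B.1 Proofs of Results From Section 4

**Proof of Lemma 1.** The case $u_i=0$ is trivial. Otherwise put $y=R_iu_i$, so that $q_i>0$. The Sherman–Morrison formula gives
$$R=R_i-\xi_i\frac{yy^*}{1+q_i},\qquad \xi_iRu_i=\xi_i\frac{y}{1+q_i}.$$
Since $R_i$ is independent of $\xi_i$, we have $v_i=p\,\mathbb E[y/(1+q_i)]$. This proves the first assertion.

Cauchy–Schwarz in the inner product defined by $R_i$ gives $R_i\succeq yy^*/q_i$. Hence
$$X\succeq\mathbb E[c\,yy^*],\qquad c:=\frac1{q_i}-\frac p{1+q_i}=\frac{1-p\sigma_i}{q_i}>0.$$
For any deterministic vector $f$, it follows that
$$|f^*v_i|^2\le\mathbb E\Big[\frac{p^2}{c(1+q_i)^2}\Big]\,\mathbb E\big[c|f^*y|^2\big]\le\mathbb E[\varphi(p\sigma_i)]\;f^*Xf.$$
Here we used $q_i/(1+q_i)^2=\sigma_i(1-\sigma_i)$. Take $f=X^{-1}v_i$. ∎

**Proof of Theorem 3.** Write $\gamma=d/N$, $V=[v_1,\dots,v_N]$ and $x=d^{-1}\operatorname{tr}X$. We have
$$VU^*=\mathbb E[RH]=I-zX.\tag{4}$$
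Taking traces and using Lemma 1,
$$\ell:=\gamma(1-zx)=\frac1N\sum_i\mathbb E[p\sigma_i]\ \in\ (0,\min(p,\gamma)).$$

*Upper bound.* On $[0,p]$, we have $\varphi''(t)=-2(1-p)/(1-t)^3\le-2(1-p)$. Jensen's inequality over both the batch and the index gives
$$\frac1N\|X^{-1/2}V\|_F^2\le\varphi(\ell)-(1-p)E_1,\qquad E_1:=\frac1N\sum_i\mathbb E(p\sigma_i-\ell)^2.\tag{5}$$

*Lower bound.* Let $h(t)=t^{-1/2}-zt^{1/2}$. By (4), $X^{-1/2}VU^*=h(X)$. Put $\omega=N^{-1}\operatorname{tr}h(X)$. Since $\|U\|_F^2=N$,
$$\frac1N\|X^{-1/2}V\|_F^2=\omega^2+E_2,\qquad E_2:=\frac1N\|X^{-1/2}V-\omega U\|_F^2.\tag{6}$$
The eigenvalues of $X$ lie in $(0,1/z]$, where $h\ge0$ and $h''\ge z^{5/2}$. As $\gamma h(x)=\ell/\sqrt x$, a second application of Jensen's inequality gives
$$\omega\ge\frac{\ell}{\sqrt x}+\frac{z^{5/2}}2E_3,\qquad E_3:=\frac1N\|X-xI\|_F^2.\tag{7}$$

Together, (5)–(7) imply $\ell^2/x\le\varphi(\ell)$. Substituting $x=(\gamma-\ell)/(\gamma z)$ turns this into $\gamma z\le\Theta(\ell)$. By (3), $\ell\le\ell_*$, which is the first claim. The second follows by integration, using
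$$\log(1+t/z)=\int_z^\infty\Big(\frac1y-\frac1{y+t}\Big)dy.\qquad∎$$

**Lemma 2 (Fixing the batch size).** *Let $0<B<N$, and let $x(z)=d^{-1}\mathbb E\operatorname{tr}R$ under independent erasures with parameter $B/N$. The fraction of batches of size $B$ with*
$$\big|d^{-1}\operatorname{tr}(zI+H_{\mathcal B})^{-1}-x(z)\big|>\varepsilon$$
*is at most $2(N+1)e^{-2\varepsilon^2z^2d^2/N}$.*

*Proof.* Flipping $\xi_i$ changes $\operatorname{tr}R$ by $\|R_iu_i\|^2/(1+q_i)\le1/z$. Apply (F2), and condition on $\sum_i\xi_i=B$. This event has probability at least $1/(N+1)$, because $B$ is a mode of the binomial law. ∎

For the remaining proofs in this subsection, abbreviate $\mu=\mu_{\gamma,p}$ and $\rho=\rho_{\gamma,p}$. For unit-norm frames, $\bar\rho_{\mathcal B}=B/r\to\max(1,p/\gamma)=\bar\rho$. Also,
$$\frac1d\operatorname{tr}(zI+H_{\mathcal B})^{-1}=\frac{1-r/d}{z}+\frac rd\,s_{\rho_{\mathcal B}}(z).\tag{8}$$
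The same relation holds between $s_\mu$ and $s_\rho$, with $r/d$ replaced by its limit.

For admissible $\psi$ and $0<\bar\nu<\infty$, subtract the tangent to $\psi$ at $\bar\nu$ and apply Tonelli's theorem. This yields
$$\int\psi\,d\nu=\psi(\bar\nu)+\int\Delta_\nu\,d\eta,\qquad \Delta_\nu(z):=s_\nu(z)-\frac1{z+\bar\nu}\ge0.\tag{9}$$

**Proof of Theorem 4.** We claim that there are a finite set $F\subset(0,\infty)$ and $\varepsilon>0$ such that
$$|\bar\nu-\bar\rho|\le\varepsilon\ \text{ and }\ s_\nu\ge s_\rho-\varepsilon\text{ on }F\quad\Longrightarrow\quad\int\psi\,d\nu>c.\tag{10}$$
Otherwise there are measures $\nu_k$ with $\int\psi\,d\nu_k\le c$, with $\bar\nu_k\to\bar\rho$, and with $\liminf s_{\nu_k}\ge s_\rho$ at all positive rationals. The last inequality extends to every $z\ge0$, since each $s_{\nu_k}$ decreases and $s_\rho$ is right-continuous. Fatou's lemma in (9) then gives $c\ge\int\psi\,d\rho$, a contradiction.

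By Theorem 3, Lemma 2 and (8), the hypothesis of (10) holds for $\rho_{\mathcal B}$ outside an exponentially small fraction of batches. This is the first assertion. By (9), every batch has loss at least $\psi(B/r)$, which is bounded below. Averaging and letting $c$ increase gives (1). ∎

**Proof of Corollary 1.** Theorem 4 with $\psi(t)=1/t$ gives the lower bound $\bar\rho\,s_\rho(0)$. By (3), $\ell_*\to\min(p,\gamma)$ as $z\downarrow0$, and
$$s_\rho(z)=\frac{\ell_*(1-\ell_*)}{p-\ell_*}\quad(p\ge\gamma),\qquad s_\rho(z)=\frac{p-\ell_*}{pz}=\frac{\gamma\ell_*(1-\ell_*)}{p(\gamma-\ell_*)}\quad(p<\gamma).$$
Let $z\downarrow0$. ∎

**Proof of Theorem 5.** Put $S=UU^*$ and $\kappa=N/d$. Independent erasures will have parameter $p_N=B/N$. Let $\nu_N$ be the average of the measures $\rho_{\mathcal B}$. By Lemma 2 and (8), for each $z>0$,
$$s_{\nu_N}(z)\to s_\rho(z)\quad\Longleftrightarrow\quad x(z)\to s_\mu(z).\tag{11}$$

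*(a) ⇒ (b).* The measure $\eta$ is nonzero and has no atom at zero. By Theorem 4, $\liminf\Delta_{\nu_N}\ge\Delta_\rho$ on $(0,\infty)$. Dominated convergence gives $\int(\Delta_\rho-\Delta_{\nu_N})_+\,d\eta\to0$. Together with (a) and (9), this gives $\Delta_{\nu_N}\to\Delta_\rho$ in $L^1(\eta)$.

Every subsequence therefore has a further subsequence on which both limits in (11) hold for some fixed $z>0$. It suffices to prove (b) along such a subsequence. There $\varphi(\ell)-\ell^2/x\to0$, while $x$ and $\ell$ have positive limits. By (5)–(7),
$$E_1,E_2,E_3\to0,\qquad \omega-h(x)/\kappa\to0.$$

We first prove near-tightness. By Cauchy–Schwarz,
$$\|h(X)-\omega S\|_1\le\|X^{-1/2}V-\omega U\|_F\|U\|_F=N\sqrt{E_2}=o(N).$$
Let $x_1,\dots,x_d$ be the eigenvalues of $X$. Since $E_3\to0$ and $h(x_k)\ge0$, we have $d^{-1}\sum_k(h(x)-h(x_k))_+\to0$. Moreover, $d^{-1}\sum_kh(x_k)-h(x)=\kappa\omega-h(x)\to0$. Thus $\|h(X)-h(x)I\|_1=o(N)$. As $\omega$ has a positive limit, $\|S-\kappa I\|_1=o(N)$.

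Next fix $i\ne j$. Let $R_{ij}$ be the resolvent with both vectors removed, and put $g=u_i^*R_{ij}u_j$ and $q'=u_j^*R_{ij}u_j$. Sherman–Morrison gives
$$q_i=u_i^*R_{ij}u_i-\xi_j\frac{|g|^2}{1+q'},\qquad u_i^*Ru_j=\frac{g}{(1+\xi_iq_i)(1+\xi_jq')}.$$
Since $0\le q_i,q'\le1/z$, flipping $\xi_j$ changes $\sigma_i$ by at least $|g|^2(1+1/z)^{-3}$. Conditioning on the other bits,
$$\operatorname{Var}\sigma_i\ge p_N(1-p_N)(1+1/z)^{-6}\,\mathbb E|g|^4.$$
Hence $|u_i^*Xu_j|\le\mathbb E|g|\le C(\operatorname{Var}\sigma_i)^{1/4}$, with $C$ independent of $i,j,N$. Consequently,
$$x\max_{j\ne i}|u_i^*u_j|\le C(\operatorname{Var}\sigma_i)^{1/4}+\|(X-xI)u_i\|.$$
The first term has average $o(1)$ because $E_1\to0$. So does the second, because
$$\frac1N\sum_i\|(X-xI)u_i\|^2=\frac1N\operatorname{tr}\big((X-xI)^2S\big)\le\kappa E_3+\frac{\|S-\kappa I\|_1}{Nz^2}\to0.$$

*(b) ⇒ (c).* Write $U=S^{1/2}W$ with $WW^*=I$, and put $\widetilde U=\sqrt\kappa\,W$. Then
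$$\|U-\widetilde U\|_F^2=\operatorname{tr}(S^{1/2}-\sqrt\kappa I)^2\le\|S-\kappa I\|_1=o(N).\tag{12}$$
The matrix $Q=W^*W$ is a projection. Set $A=\kappa Q-I=\widetilde U^*\widetilde U-I$, so that $\operatorname{tr}A=0$ and $\|A\|\le\kappa$.

Fix $\varepsilon\in(0,1)$. By (12), the set $J=\{i:\|u_i-\widetilde u_i\|>\varepsilon\}$ has size $o(N)$. Write $c_i=\max_{j\ne i}|u_i^*u_j|\le1$. For $i,j\notin J$, including $i=j$, we have $|A_{ij}|\le c_i+3\varepsilon$. Every row of $A$ has Euclidean norm at most $\kappa$, so
$$\sum_{i,j}|A_{ij}|^4\le2\kappa^4|J|+\kappa^2\sum_i(c_i+3\varepsilon)^2.$$
Since $\varepsilon$ is arbitrary, $\sum_{i,j}|A_{ij}|^4=o(N)$.

Let $P=\operatorname{diag}(\xi_i)$, $D=P-p_NI$ and $\tau_N=N^{-1}\mathbb E\operatorname{tr}$. Lemma 3 below gives $\tau_N((DA)^k)\to0$ for all $k\ge1$. Also $\tau_N(A)=\tau_N(D)=0$.

Now $A^2$ is a linear combination of $I,A$, and $D^2$ is a linear combination of $I,D$, with convergent coefficients. These relations and cyclicity reduce the trace of any word in $P,Q$ to a constant plus a linear combination of the traces just listed. The same reduction applies to free projections, for which those traces vanish. By (F1), the expected spectral law of $\widetilde UP\widetilde U^*$, whose support is bounded, converges to $\mu$.

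Finally,
$$\|UPU^*-\widetilde UP\widetilde U^*\|_1\le2\sqrt N\,\|U-\widetilde U\|_F=o(N).$$
The resolvent identity gives $x(z)\to s_\mu(z)$ for every $z>0$, and (11) proves (c).

*(c) ⇒ (d).* We have $0\le\Delta_{\nu_N}(z)\le\bar\nu_N/(z(z+\bar\nu_N))\le C/(z(z+1))$. This bound is $\eta$-integrable when $\psi(0)<\infty$. Apply dominated convergence in (9).

*(d) ⇒ (a).* Take $\psi(t)=1/(1+t)$. ∎

**Proof of Proposition 1.** Apply Lemma 4 below with $(m,n)=(d,N)$, and put $u_i=w_i/\|w_i\|$. Since $\|w_i\|\le1$, normalization only enlarges each batch matrix. By the lemma and Markov's inequality, we can fix realizations that satisfy (b) and for which all but $o(1)$ of the measures $\rho_{\mathcal B}$ are supported in one compact subinterval of $(0,\infty)$. By Theorem 5 and Lemma 2, $\rho_{\mathcal B}\to\rho$ weakly in probability. Every admissible loss is continuous on that interval. ∎

### B.2 Proofs of Results From Section 5

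**Proof of Theorem 6.** If $p>1-\gamma$, the MANOVA law has an atom at $1/\gamma$. If $p=1-\gamma$, then $t_+=1/\gamma$. In both cases its support has maximum $1/\gamma$.

Put $\alpha=2\gamma-1$, so that $(1-p)^2>\alpha$. Define $c$, choose $K$, and define $\lambda$ by
$$c=\Big(\frac{1-p-\sqrt\alpha}{1+\sqrt\alpha}\Big)^2,\qquad \frac{1-c}{\alpha}<K<\frac1\alpha,\qquad \lambda=\frac{2K}{1+K}.$$
Then $\lambda<2/(1+\alpha)=1/\gamma$.

Let $m=\lfloor\alpha n\rfloor$, take $w_1,\dots,w_n$ from Lemma 4, and form the lifted cross-polytope with $a_i=w_i/\|w_i\|$. Its aspect ratio $(m+n)/(2n)$ tends to $\gamma$.

Let $J$ be the set of indices for which both $u_i^+$ and $u_i^-$ are erased. In either model, $J$ is independent of the $w_i$, and $|J|/n\to(1-p)^2$ in probability. Lemma 4 gives $\sum_{i\in J}w_iw_i^*\succeq(c-o_{\mathbb P}(1))I_m$. With probability tending to one, therefore,
$$\sum_{i\notin J}a_ia_i^*\preceq\frac{1-c+o_{\mathbb P}(1)}{\min_i\|w_i\|^2}\,I_m\preceq KI_m.$$
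On this event,
$$H\preceq\sum_{i\notin J}\big(u_i^+(u_i^+)^*+u_i^-(u_i^-)^*\big)=\frac2{1+K}\begin{pmatrix}\sum_{i\notin J}a_ia_i^*&0\\0&K\sum_{i\notin J}e_ie_i^*\end{pmatrix}\preceq\lambda I.$$

By Markov's inequality, we can fix the $w_i$ so that this event still has probability $1-o(1)$ in both models, and so that $\min_i\|w_i\|^2\ge\alpha/2$. This proves (i).

The same block formula gives $\|H\|\le4/\alpha$ for every batch. Hence $d^{-1}\mathbb E\operatorname{tr}H^k\le\lambda^k+o(1)$ for each fixed $k$. Choose $\lambda'\in(\lambda,1/\gamma)$. Since $\mu_{\gamma,p}([\lambda',1/\gamma])>0$, for all sufficiently large $k$ we have
$$\int t^k\,d\mu_{\gamma,p}\ge(\lambda')^k\mu_{\gamma,p}([\lambda',1/\gamma])>\lambda^k.$$
This proves (ii). ∎

### B.3 Auxiliary Lemmas

**Lemma 3.** *Let $A$ be a sequence of deterministic Hermitian $N\times N$ matrices with $\|A\|\le M$ and $\sum_{i,j}|A_{ij}|^4=o(N)$. Let $D=\operatorname{diag}(\xi_i-p_N)$, with independent $\xi_i\sim\operatorname{Bernoulli}(p_N)$. Then $N^{-1}\mathbb E\operatorname{tr}(DA)^k\to0$ for every $k\ge1$.*

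*Proof.* For a random matrix $Z$, define the norm
$$[Z]=\Big(\frac1N\sum_{i,j}\mathbb E|Z_{ij}|^4\Big)^{1/4}.$$
For real $|\theta|\le1/(4M)$, put $Y=A(I-\theta DA)^{-1}$. This matrix is Hermitian, has norm at most $2M$, and satisfies $Y=A+\theta ADY$. With $\delta_k=1-2\xi_k$, flipping bit $k$ gives
$$Y^{(k)}-Y=\frac{\theta\delta_k\,Ye_ke_k^*Y}{1-\theta\delta_kY_{kk}}.\tag{13}$$
The denominator is at least $1/2$.

Let $T_{ij}=|Y_{ij}|^2$. The matrix $T$ is symmetric and nonnegative with row sums at most $4M^2$, so $\|T\|\le4M^2$. By (13),
$$\sum_k|Y^{(k)}_{ij}-Y_{ij}|^2\le4\theta^2(T^2)_{ij}.$$
Apply (F2) to each entry, sum, and use $\|T^2\|_F\le4M^2\|T\|_F$. For an absolute constant $C_1$, we obtain
$$[Y-\mathbb EY]\le C_1M|\theta|\,[Y].\tag{14}$$

Next, $\mathbb E[D_{kk}Y_{kj}]=p_N(1-p_N)\,\mathbb E[\delta_k(Y^{(k)}-Y)_{kj}]$. By (13),
$$\mathbb E[DY]=\theta\,\mathbb E[\Lambda Y],\tag{15}$$
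where $\Lambda$ is diagonal and $|\Lambda_{kk}|\le|Y_{kk}|$. The entrywise $\ell^4$ norm of a matrix is at most its Schatten $4$-norm. Thus $[A\Lambda Y]\le2M^2[Y]$, and
$$[\mathbb EY-A]=\theta^2\,[\mathbb E(A\Lambda Y)]\le2M^2\theta^2[Y].\tag{16}$$

For $\theta$ in a sufficiently small interval around zero, independent of $N$, (14) and (16) imply $[Y]\le2[A]\to0$. On this interval, (15) gives
$$\Big|\sum_{k\ge1}\theta^{k-1}\frac{\mathbb E\operatorname{tr}(DA)^k}{N}\Big|=\frac{|\mathbb E\operatorname{tr}DY|}N\le|\theta|\,[Y]^2\to0.$$
The coefficient of $\theta^{k-1}$ is bounded by $M^k$. Every coefficientwise subsequential limit is therefore a convergent power series that vanishes on an interval. All of its coefficients are zero. ∎

**Lemma 4.** *Let $\Gamma$ be a real standard Gaussian $m\times n$ matrix with $m/n\to\alpha\in(0,1)$. Let $w_i$ be the columns of $(\Gamma\Gamma^*)^{-1/2}\Gamma$. Then $\sum_iw_iw_i^*=I_m$, and*
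$$\max_{i,j}|w_i^*w_j-\alpha\mathbf 1_{i=j}|\to0\quad\text{in probability}.$$
*If $J\subseteq[n]$ is independent of $\Gamma$ and $|J|/n\to\beta>0$ in probability, then the $\min(m,|J|)$ largest eigenvalues of $\sum_{i\in J}w_iw_i^*$ are at least*
$$\Big(\frac{\sqrt\beta-\sqrt\alpha}{1+\sqrt\alpha}\Big)^2-o_{\mathbb P}(1).$$

*Proof.* The first identity is immediate. The matrix $\Pi=(w_i^*w_j)$ projects onto a uniformly random $m$-dimensional subspace. For a fixed real unit vector $f$, the variable $f^*\Pi f$ has the law of $\sum_{i\le m}g_i^2/\sum_{i\le n}g_i^2$, with independent standard Gaussians $g_i$. It therefore concentrates exponentially around $\alpha$. A union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ proves the second assertion.

Let $\Gamma_J$ consist of the columns indexed by $J$. Each singular value of $(\Gamma\Gamma^*)^{-1/2}\Gamma_J$ is at least the corresponding singular value of $\Gamma_J$ divided by $\|\Gamma\|$. Condition on $J$, and apply (F3) to both matrices with $t=n^{1/4}$. ∎
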